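# Hiding Satisfying Assignments: How Much Better Are Two than One?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Achlioptas, Jia and Moore proposed generating satisfiable 3-SAT formulas by hiding an assignment together with its complement, and gave evidence that these are much harder than formulas with one hidden assignment. We prove this unconditionally for circuits of unbounded fan-in AND, OR and NOT gates, and determine how far the hardness goes. Take $n$ variables and $rn$ clauses, with $r$ between a large constant and $n$, and put $L=\log n/\log r$. Polynomial-size circuits solve 2-hidden formulas in depth
$$\Theta\left(1+\log L+\frac{L}{\log\log n}\right)$$
and no less. For 1-hidden formulas depth $O(\log\log n)$ suffices, and constant depth suffices once $r\ge\log n$. At large constant density and large constant depth $d$, the optimal size for 2-hidden formulas is $\exp(n^{\Theta(1/(d\log r))})$, while size $n^{O(\log n)}$ suffices for 1-hidden ones. For all $2\le r\le n$, the lower bounds apply even to finding an assignment correlated with the hidden pair.

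## 1 Introduction

To test an incomplete SAT solver, one needs formulas that are known to have a solution but do not give it away. The obvious method is to fix a random assignment $A$ and keep only those random clauses that it satisfies. These *1-hidden* formulas do give $A$ away, because each variable tends to occur with the sign that $A$ prefers. At large constant density they can be solved in polynomial time [8, 14].

Achlioptas, Jia and Moore [1] removed this bias by keeping only the clauses satisfied by both $A$ and its complement. They showed that the Unit Clause heuristic fails on these *2-hidden* formulas at the same density as on uniformly random ones. Their experiments found 2-hidden formulas much harder than 1-hidden ones for several solvers. They asked for lower bounds on Davis–Putnam algorithms, and for a study of formulas with $\omega(n)$ clauses. However, WalkSAT appears to solve 2-hidden formulas in polynomial time [1, 13], and spectral methods provably do so at high density [7]. It is therefore natural to ask whether the second assignment only confuses particular heuristics, or increases some resource that every algorithm must spend.

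The known lower bounds do not answer this question. Statistical query bounds for planted formulas [2, 7] are strong when pairs of literals are uncorrelated, which is false here. Circuit lower bounds for random problems have been derived from overlap gaps in unplanted models [9] and from sharp thresholds [10], whereas our formulas are planted and may be far above any threshold. Closest to our work, Moitra, Mossel and Sandon [16] proved that constant-depth, polynomial-size circuits cannot infer the root of a broadcast process on a tree. Their argument spends logarithmically many levels of the tree on each layer of the circuit.

In this paper we show that the second assignment increases the *depth* required, that is, the running time of a concurrent-write parallel machine with polynomially many processors [21]. Throughout, there are $n$ variables and $m=rn$ clauses, logarithms are binary, and
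$$L=\frac{\log n}{\log r}.$$
A circuit *solves* a family of formulas if it outputs a satisfying assignment with high probability (w.h.p.), i.e., with probability $1-o(1)$. The constants $r_0$ and $d_0$ below are absolute, and we do not optimize them.

**Theorem 1.** *Let $r_0\le r\le n$. The least depth in which polynomial-size circuits solve 2-hidden formulas is*
$$\Theta\left(1+\log L+\frac{L}{\log\log n}\right).$$
*Polynomial-size circuits solve 1-hidden formulas in depth $O(\log(2+(\log n)/r))$.*

| density $r$ | 1-hidden | 2-hidden |
|---|---|---|
| large constant | $O(\log\log n)$ | $\Theta(\log n/\log\log n)$ |
| $\log n$ | $O(1)$ | $\Theta(\log n/(\log\log n)^2)$ |
| $2^{\sqrt{\log n}}$ | $O(1)$ | $\Theta(\sqrt{\log n}/\log\log n)$ |
| $n^{1/\log\log n}$ | $O(1)$ | $\Theta(\log\log\log n)$ |
| $n^{\gamma}$, fixed $0<\gamma\le1$ | $O(1)$ | $\Theta(1)$ |

If we fix the depth instead, the difference appears in the size.

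**Theorem 2.** *Fix $r\ge r_0$ and $d\ge d_0$. The least size of depth-$d$ circuits that solve 2-hidden formulas is $\exp(n^{\Theta(1/(d\log r))})$, with absolute implied constants. Depth-$d$ circuits of size $n^{O(\log n)}$ solve 1-hidden formulas.*

Both lower bounds follow from a precise form of the idea in [1] that the attractions of the two assignments cancel. Let $q\in[-1,1]$ be the overlap of a circuit's output with $A$: the fraction of agreements minus the fraction of disagreements.

**Theorem 3.** *There is an absolute $c>0$ such that the following holds for every $\varepsilon>0$ and all sufficiently large $n$. Let $2\le r\le n$ and $S\ge n$. If a circuit of depth $d\ge1$ and size at most $S$ achieves $\mathbf E[q^2]\ge\varepsilon$ on 2-hidden formulas, then*

*(a) $d\log\log S\ge cL$, and*

*(b) $d\log S\ge c\,\log n\cdot\log\min\{L,\log\log n\}$.*

The idea is that the neighborhood of a variable is a tree of height $\Omega(L)$, inside which we can carry out a worst-case computation without changing the distribution of the formula. In Section 2 we set up the model and deduce the lower bounds of Theorems 1 and 2 from Theorem 3. In Section 3 we prove part (a) by making the clauses of one tree evaluate a Boolean formula. In Section 4 we prove part (b) by making many trees compose permutations. In Section 5 we give the algorithms.

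## 2 Formulas, solutions and circuits

### 2.1 The space of solutions

We write true as $+1$ and false as $-1$. A literal on variable $x$ with sign $s$ has value $s\sigma_x$ under the assignment $\sigma$. As in Section 2 of [1], the three literals of a candidate clause are drawn independently. The generator then amounts to three independent choices:

- a uniform assignment $A\in\{\pm1\}^n$;
- a *skeleton* $H$, which puts an independent uniform variable in each of the $3m$ positions;
- for each clause an independent *pattern*, which lists the values of its literals under $A$.

For 1-hidden formulas the pattern is uniform on the seven vectors other than $(-,-,-)$. For 2-hidden formulas it is uniform on the six nonconstant vectors. The sign of a literal on $x$ is $A_x$ times its entry in the pattern.

An assignment with overlap $q$ agrees with $A$ on a fraction $\alpha=(1+q)/2$ of the variables. It violates a random 2-hidden clause with probability
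$$\frac{3\alpha^2(1-\alpha)+3\alpha(1-\alpha)^2}{6}=\frac{1-q^2}{8}.$$
Since $2(7/8)^{5.2}<1$, there is a $\delta>0$ such that, for all $r\ge5.2$, the expected number of solutions with $|q|\le\delta$ is $o(1)$. A circuit that finds a solution with probability bounded away from zero therefore has $\mathbf E[q^2]$ bounded away from zero, and Theorem 3 applies to it.

For fixed $r$ and $d$, part (a) gives $\log S\ge n^{c/(d\log r)}$, which is the lower bound of Theorem 2. For $S=n^{O(1)}$, parts (a) and (b) give the lower bound of Theorem 1, because
$$\log L\le\log\min\{L,\log\log n\}+\frac{L}{\log\log n}.$$
Thus both lower bounds already hold for $r\ge5.2$, and for any constant probability of success.

### 2.2 Neighborhoods

Two variables are *adjacent* if they share a clause. The *ball* of radius $h$ around $v$ consists of $v$, the clauses that contain a variable at distance less than $h$ from $v$, and the variables of those clauses. We view it as part of the incidence multigraph, whose edges are the positions. If the ball is a tree, each of its clauses has a *parent* at some distance $j<h$ and two *children* at distance $j+1$. Each of its variables other than $v$ is then a child exactly once.

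**Lemma 4.** *Let $r\ge2$ and $h\le L/20$, and let $u,v$ be independent uniform variables. With probability $1-O(n^{-1/2})$, their balls of radius $h$ are disjoint trees.*

*Proof.* We have $(6r)^{2h}\le r^{8h}\le n^{2/5}$. There are at most $(6m)^j$ sequences of $j$ distinct clauses with an entry and an exit position in each. Such a sequence forms a walk from $v$ with probability $n^{-j}$. So the balls meet with probability at most $\sum_{j\le2h}(6r)^j/n$.

If the ball around $v$ has a cycle, it contains a path from $v$ through $j\le2h$ clauses, with one more edge from the last node to an earlier one. Given the walk, that edge is present with probability at most $2j/n$. So a cycle has probability at most $\sum_{j\le2h}2j(6r)^j/n=O(n^{-1/2})$. ∎

### 2.3 Circuits

A circuit receives the list of clauses, with variables written in binary. It has AND and OR gates of unbounded fan-in, negations are free, and its size is its number of gates. Circuits are nonuniform, so random choices that are independent of the input can be fixed by averaging. We use two standard facts.

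**(C1)** For every $t\ge1$, deciding whether at least a given number of $M$ bits are 1 takes depth $O(1+(\log M)/t)$ and size $M^{O(1)}2^{2^t}$. Indeed, take a fan-in two circuit of depth $O(\log M)$, cut it into slices of depth $\lfloor t\rfloor$, and write each slice in disjunctive normal form (DNF).

**(C2)** Circuits of constant depth and polynomial size compute the majority of $n^2$ bits whenever it comprises at least a fraction $1/2+1/\log n$ of them [3, 4].

**Lemma 5.** *Let $f:Z\to\{\pm1\}$, where $Z$ is a set of inputs on at most $n$ bits. Suppose a random circuit $C$ of depth at most $d$ and size at most $S$ has $\mathbf E[C(z)f(z)]\ge\varepsilon/2$ for every $z\in Z$. For large $n$, some circuit of depth $d+O(1)$ and size $Sn^{O(1)}$ computes $f$ on all of $Z$. The implied constants are absolute.*

*Proof.* Take $n^2$ independent copies of $C$. By Hoeffding's inequality and a union bound, they can be fixed so that on every $z\in Z$ at least a fraction $1/2+\varepsilon/8$ are correct. Apply (C2). ∎

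## 3 Hiding a computation in one tree

### 3.1 Unambiguous NOR trees

Given an integer $w\ge4$, put
$$b=w+1,\qquad p=\frac1{16wb^2},\qquad W=\frac{16b}{p}=O(w^4).$$
Let $T_D$ be a tree with $D$ levels of NOR gates, in which the bottom gates have $b$ inputs and all other gates have $W$. An input is *admissible* if no gate receives more than one 1.

The next lemma uses standard methods: Håstad's switching argument [12] in Razborov's encoding form [17], with restrictions close to those of Chen, Oliveira, Servedio and Tan [6]. Related lower bounds for unambiguous alternation appear in [20]. We give the proof because we need a fan-in that is polynomial in $w$ and independent of $D$.

**Lemma 6.** *If $W^D\le2^{w-2}$, then no circuit of depth $D-1$ and size at most $2^{w-2}$ agrees with $T_D$ on all admissible inputs.*

*Proof.* Call the inputs of a bottom gate a *block*. On an admissible input, each block is in one of the states $0,e_1,\dots,e_b$, where $e_i$ is a unit vector. A random restriction $\theta$ leaves each block free with probability $p$, independently, and otherwise fixes it to a uniform $e_i$.

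*Claim.* For a DNF of width at most $w$, with probability at least $1-2^{-w}$ its restriction is computed on these states by a decision tree that queries fewer than $w$ blocks.

To prove the claim, delete all terms that are contradictory or demand two 1s in a block. Since $b>w$, each remaining term is consistent with some state $e_i$ in each block. Consider the tree that repeatedly takes the first term not yet falsified and queries all its unknown blocks. It stops when that term is satisfied or no term remains.

Suppose some path makes $w$ queries. Let its first $w$ queries form the sets $Q_1,\dots,Q_j$, arising from the terms $t_1,\dots,t_j$. Extend $\theta$ to $\theta'$ by fixing each block of $Q_i$ to a unit vector consistent with $t_i$. For each of the $w$ blocks, record the place of one of its literals in the term, its answer on the path, and whether it is last in its set. There are at most $(2w(b+1))^w$ records.

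The record and $\theta'$ determine $\theta$. Indeed, once $Q_1,\dots,Q_{i-1}$ have been identified and reset to their answers, $t_i$ is the first term not falsified, and the record then identifies $Q_i$. Moreover $\Pr[\theta]=\Pr[\theta'](pb/(1-p))^w$. The probability of a long path is therefore at most
$$\big(2w(b+1)\cdot2pb\big)^w\le(8wb^2p)^w=2^{-w},$$
which proves the claim.

We now perform $D-1$ rounds. After round $i$ the tree will be $T_{D-i}$, and every circuit gate of height at most $i$ will agree on admissible inputs with a decision tree of depth at most $w$. This holds for $i=0$.

Given this for $i$, each gate of height $i+1$, or its negation, agrees with a DNF of width at most $w$. Draw $\theta$. Each NOR gate just above the bottom has $16b$ free blocks below it in expectation. It has fewer than $b$ with probability at most $e^{-2b}\le2^{-w}$. By a union bound we can choose $\theta$ so that the claim holds for all these DNFs and every such NOR gate has at least $b$ free blocks.

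Keep exactly $b$ free blocks below each such gate, and fix the rest to $e_1$. Every fixed block now outputs 0. In each kept block, set all inputs but one to 0, and take the negation of the remaining input as a new leaf. This gives $T_{D-i-1}$, whose admissible inputs extend to admissible inputs of $T_{D-i}$. Querying a block now means querying at most one leaf, so the invariant is preserved.

At the end, a decision tree of depth $w<b$ computes the NOR of $b$ bits on $0,e_1,\dots,e_b$. This is impossible, since on input $0$ it leaves some bit unread. ∎

### 3.2 Clauses as gates

Encode the bits 1 and 0 as $+1$ and $-1$, and consider $\pm1$-valued functions of an admissible input $z$. Let $R_0$ consist of the constants, the leaves and the negated leaves. Let $R_{j+1}$ consist of those $\pm1$-valued functions that can be written as
$$f=y_1+y_2+y_3\qquad\text{with }y_1,y_2,y_3\in R_j.$$
These classes are closed under negation, and $R_j\subseteq R_{j+1}$ because $y=y+1-1$. The OR of two bits that are not both true is $y_1+y_2+1$. Splitting each NOR gate into a binary tree therefore gives
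$$T_D\in R_{D\lceil\log W\rceil}.\tag{1}$$

The link with 2-hidden formulas is the following. If $f=y_1+y_2+y_3$, then on every admissible input exactly two of the $y_i$ equal $f$. Choose a uniform ordered pair of distinct indices $(a,a')$ and a uniform sign $\eta$. Then, **for every admissible input**,
$$\eta\cdot(f,\,-y_a,\,-y_{a'})\quad\text{is uniform on the six nonconstant patterns.}\tag{2}$$
Indeed, $(f,-y_a,-y_{a'})$ is $f$ times one of $(+,-,-)$, $(+,-,+)$ and $(+,+,-)$, each with probability $1/3$.

So we can write down a correctly distributed clause without evaluating $f$, and pass simpler functions to its children. Moitra, Mossel and Sandon [16] used the idea of labeling a tree by ever simpler functions of a worst-case input, for a 16-state process designed for the purpose. Identity (2) makes it work for 2-hidden clauses.

**Lemma 7.** *Suppose a circuit as in Theorem 3 exists, and let $h=\lfloor L/20\rfloor$. If $T_D$ has at most $n$ leaves, then every $f\in R_h$ can be computed on admissible inputs in depth $d+O(1)$ and size $S^{O(1)}$.*

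*Proof.* Draw a skeleton $H$, uniform variables $u,v$, and a uniform $g\in\{\pm1\}^n$. If the ball of radius $h$ around $v$ contains $u$ or is not a tree, output $+1$. By Lemma 4 this has probability $o(1)$.

Otherwise, give each variable $x$ a function $f_x$, in such a way that $f_x\in R_{h-j}$ if $x$ is at distance $j\le h$ from $v$. Put $f_v=f$, and put $f_x=1$ outside the ball. Then treat the clauses of the ball from the root outward.

For a clause with parent $x$ at distance $j$, write $f_x=y_1+y_2+y_3$ with $y_i\in R_{h-j-1}$, and draw fresh $a,a',\eta$. Give its children $x',x''$ the functions $y_a,y_{a'}$. Give its three literals the signs
$$\eta g_x,\qquad-\eta g_{x'},\qquad-\eta g_{x''}.$$
These signs do not depend on $z$.

Define $A_x=g_xf_x(z)$. For each clause outside the ball, draw a uniform nonconstant pattern, and let each sign be $A_x$ times its entry in the pattern. All variables of such a clause have $f_x\in R_0$. Hence every bit of the resulting formula is a constant, a bit of $z$, or a negated bit of $z$.

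Fix an admissible $z$, together with $H,u,v$. By (2), the pattern of each clause under $A$ is uniform given the earlier choices. The patterns and the functions $f_x$ do not involve $g$, so $A$ is uniform and independent of the patterns. Thus we have produced exactly a 2-hidden formula with skeleton $H$ and hidden assignment $A$.

Run the given circuit to get $\sigma$, and output $\sigma_u\sigma_vg_ug_v$. The product of this output with $f(z)$ is $\sigma_uA_u\sigma_vA_v$. Its expectation is $\mathbf E[q^2]\pm o(1)\ge\varepsilon/2$, and Lemma 5 finishes the proof. ∎

*Proof of Theorem 3(a).* Choose $w=O(\log S)$ so that both $n$ and the size in Lemma 7 are at most $2^{w-2}$. Choose $D=d+O(1)$ greater than the depth in that lemma. If $D\lceil\log W\rceil\le h$, then $W^D\le2^h\le n$, and (1) and Lemma 7 contradict Lemma 6. Hence
$$\lfloor L/20\rfloor<D\lceil\log W\rceil=O(d\log\log S).\qquad∎$$

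## 4 Hiding permutations in many trees

When $L=O(\log\log n)$, part (a) says nothing about polynomial-size circuits. A second obstacle remains, which is the need to follow long paths through the formula. We reduce from the following problem: given $k$ permutations $\pi_1,\dots,\pi_k$ of $[N]$ as permutation matrices, decide whether $\pi_k\circ\dots\circ\pi_1(1)=1$.

**Rossman's theorem** ([18], as stated in [19, Theorem 1.1]). *For $k\le\log\log N$, unbounded fan-in formulas of depth $\log N/(\log\log N)^{O(1)}$ for this problem have size $N^{\Omega(\log k)}$.*

We cut many neighborhoods into concentric shells and reconnect the shells according to the $\pi_j$, in the spirit of locality arguments in logic [11]. Since the neighborhoods have different shapes, we first pad the shells to equal sizes. Put
$$N=\lfloor n^{1/20}\rfloor,\qquad\Delta=\lceil40(r+\log n)\rceil,\qquad k=\lfloor\min\{L/100,\log\log N\}\rfloor.$$
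Then $\Delta^k\le(80r\log n)^k\le n^{1/20}$ for large $n$. We may assume that $k$ exceeds a large constant, since otherwise (b) is trivial.

### 4.1 Shells

Draw a skeleton $H$ and a uniform variable $u$. For $i\in[N]$ and $0\le j\le k$, build a list $V_{i,j}$ of $\Delta^j$ variables as follows. The list $V_{i,0}$ is a single uniform variable. The list $V_{i,j+1}$ begins with the other variables of the clauses that meet $V_{i,j}$ but not $V_{i,j-1}$, in order of appearance (here $V_{i,-1}$ is empty). It is then padded with independent uniform variables, or truncated, to the required length.

Call a clause *inner* if, for some $i$ and some $j<k$, it has one position (its parent) in $V_{i,j}$ and two positions (its children) in $V_{i,j+1}$. Call a triple $(H,V,u)$ *proper* if:

1. $u$ and all the list entries are distinct;
2. every clause that meets a list $V_{i,j}$ with $j<k$ is inner;
3. for all $i$ and $j<k$, the children of the inner clauses with parent in $V_{i,j}$, in order of appearance, form an initial segment of $V_{i,j+1}$.

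Our triple is proper w.h.p. To see this, draw in advance a spare uniform variable for each of the $O(n^{1/10})$ places in the lists. By Lemma 4 and a union bound over pairs, w.h.p. the balls of radius $k$ around these variables and $u$ are disjoint trees. By a Chernoff bound, w.h.p. no variable occurs more than $\Delta/2$ times, so no list is truncated. These two events imply the three conditions.

Each proper triple is produced with probability $n^{-(3m+1+P)}$, where $P$ is the number of list entries drawn at random. This number is the total length of the lists minus twice the number of inner clauses. So the probability of a proper triple depends only on its number of inner clauses.

### 4.2 Rewiring

Condition on the triple being proper. Form a skeleton $H^\pi$ by changing the children of all inner clauses: the $a$th entry of $V_{i,j}$ is replaced by the $a$th entry of $V_{\pi_j(i),j}$. Let $\Pi_j=\pi_j\circ\dots\circ\pi_1$, with $\Pi_0$ the identity, and put $V^\pi_{i,j}=V_{\Pi_j(i),j}$.

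The triple $(H^\pi,V^\pi,u)$ is proper and has the same number of inner clauses. For fixed $\pi$ the map is injective, since we can recover first $V$ and then $H$. It is therefore a measure-preserving bijection of the proper triples. In particular, if $v$ is the entry of $V_{1,0}$, then $(H^\pi,u,v)$ is within $o(1)$ in total variation of a uniform skeleton with two independent uniform variables.

It remains to choose the signs. Let $\beta(1)=+1$ and $\beta(i)=-1$ for $i\ne1$. Draw a uniform $g\in\{\pm1\}^n$ and set
$$A_x=g_x\,\beta(\Pi_k(i))\ \text{ for }x\in V^\pi_{i,j},\qquad A_x=g_x\ \text{ outside the lists.}$$
Draw a uniform nonconstant vector for each clause. In an inner clause of $H^\pi$, the sign on $x$ is $g_x$ times its entry in that vector. In any other clause, it is $A_x$ times that entry.

The three variables of an inner clause have the same value of $A_xg_x$. Its pattern under $A$ is thus the drawn vector or its negation, and *negation preserves the 2-hidden distribution of patterns*. So for every $\pi$ we obtain a 2-hidden formula with skeleton $H^\pi$ and uniform hidden assignment $A$.

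A clause that is not inner meets the lists only in the last shells $V_{i,k}$, where $A_x=g_x\beta(i)$. It therefore does not depend on $\pi$. An inner clause depends on a single value $\pi_j(i)$. Hence each bit of the formula is a constant or an OR of entries from one row of one matrix.

*Proof of Theorem 3(b).* Run the given circuit on this formula and output $\sigma_u\sigma_vg_ug_v$. Its product with $\beta(\Pi_k(1))$ is $\sigma_uA_u\sigma_vA_v$, which has expectation at least $\varepsilon-o(1)$ for every $\pi$. The input has $kN^2\le n$ bits, so Lemma 5 gives a circuit of depth $d+O(1)$ and size $S^{O(1)}$ for the permutation problem. This unfolds into a formula of the same depth and of size $S^{O(d)}$.

If $d\ge\sqrt{\log n}$, then (b) is immediate. Otherwise Rossman's theorem gives $d\log S=\Omega(\log N\log k)$, which is (b). ∎

## 5 Matching algorithms

We use three simple devices, each of constant depth and polynomial size.

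- *Selection.* We can choose the first of polynomially many candidates that passes a given test.
- *Sampling.* We can draw a uniform marked entry from a polynomial-size table that has one, by selecting the first marked entry in a long random sequence.
- *Hashing.* We can map a set of at most $M\le n$ variables injectively into $[M^2]$, by selecting among $n$ random maps. For polylogarithmic $M$, (C1) then lets us count the set.

Sampling and hashing fail with exponentially small probability.

### 5.1 1-hidden formulas

We follow the familiar plan of voting, unassigning doubtful variables, and searching small components [5, 8, 14]. What we need is that this takes few rounds. We argue in a form that also covers 2-hidden formulas.

Each of the last $\lceil m/2\rceil$ clauses casts a vote on the value of its first variable. Call the voting rule *sound* if, conditioned on $A$, the other clauses and any coins of the rule, each vote is determined by its own clause and is correct with probability at least $4/7$, independently of the first variable. For 1-hidden formulas, voting to satisfy the first literal is sound.

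**Proposition 8.** *Let $r_0\le r\le n$. Given sound votes, a 1-hidden or 2-hidden formula can be solved w.h.p. in polynomial size and depth $O(\log(2+(\log n)/r))$. It can also be solved w.h.p. in constant depth and size $n^{O(\log n)}$.*

*Proof.* **Voting.** A voting clause with pattern $(+,-,-)$ is an *anchor* of its first variable. Call a variable *strong* if both of the following hold, and *weak* otherwise:

- its number of correct votes, minus $1.1$ times its number of incorrect votes, is at least $r/40$;
- it has at least $r/40$ anchors.

The expectations of these two quantities are at least $r/20$ and $r/14$. Let $\tau_x$ be the majority of $\lceil\log^2n\rceil$ sampled votes on $x$, or arbitrary if there are none. W.h.p. $\tau$ agrees with $A$ on all strong variables.

Fix a set of $t\le\log^4n$ variables. Condition as in the definition of soundness, and also on the contents of any $4t$ or fewer clauses. Sum either of the two quantities over the set. The unconditioned clauses contribute independent bounded terms, with total mean at least $rt/25$ and total variance $O(rt)$. The conditioned ones contribute at least $-4.4t$. For large $r_0$, Bernstein's inequality gives an absolute $c_1>0$ with
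$$\Pr[\text{all }t\text{ variables fail a given one of the two conditions}]\le e^{-c_1rt}.\tag{3}$$

If $r\ge(2/c_1)\log n$, then w.h.p. all variables are strong, $\tau=A$, and we are done. Otherwise put $K=\lceil16\log n/(c_1r)\rceil$, which is at most $\log n$. The following hold w.h.p.

(i) Every variable has at most $\log^2n$ neighbors.

(ii) For every set $X$ of at most $\log^4n$ variables, at most $2|X|$ clauses have two or more positions in $X$.

(iii) In every connected set $X$ with $K<|X|\le\log^4n$, more than half the variables are strong.

Property (i) is a Chernoff bound. Property (ii) fails with probability at most $\sum_{s\le\log^4 n}n^s(3rs^2/n)^{2s+1}=o(1)$.

For (iii), a connected set of size $s$ is spanned by a tree in the incidence graph with $j<s$ clauses. There are at most $n$ choices for its root, $16^s$ for its shape, $9^s$ for the positions on its edges, and $m^j$ for its clauses. The positions match up with probability $n^{-j}$, and the contents of the $j$ clauses then determine the set. If at least half the set is weak, then some $\lceil s/4\rceil$ of its variables fail the same condition. By (3), property (iii) fails with probability at most
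$$\sum_{s>K}2n(288r)^se^{-c_1rs/4}\le\sum_{s>K}2ne^{-c_1rs/8}=o(1).$$

**Unassigning.** A variable *supports* a clause if it supplies the only literal of that clause that is true under $\tau$. Let $U_0=\emptyset$, and let $U_{j+1}$ be the set of variables that support fewer than four clauses disjoint from $U_j$. These sets increase. Let $U_\infty$ be their union.

*The union of $U_\infty$ and the weak variables has no component larger than $K$.* Consider a strong variable $x\in U_{j+1}\setminus U_j$. It supports each of its anchors that contains no weak variable. So at least $r/40-3\ge4$ of its anchors contain a weak variable or a member of $U_j$.

Now insert the weak variables one at a time, followed by the strong members of $U_\infty$ in order of entry. If a component $X$ ever exceeds size $K$, then at the first such moment $|X|\le1+K\log^2n$, by (i). Each strong variable of $X$ has four anchors with a second position in $X$, and different variables have different anchors. By (ii), at most half of $X$ is strong. This contradicts (iii).

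*For $T=\lfloor\log K\rfloor+1$, the set $U_T$ contains every variable on which $\tau$ is wrong.* Let $X$ be a component of the wrong variables. These are weak, so $|X|\le K$. Put $X_j=X\setminus U_j$. A clause supported by a wrong variable has a second position with a wrong variable, because $A$ satisfies it. Hence each member of $X_{j+1}$ supports four clauses that have two positions in $X_j$. By (ii), $4|X_{j+1}|\le2|X_j|$, and so $X_T$ is empty.

**Searching.** Let $U$ be either $U_T$ or $U_\infty$, and keep $\tau$ outside $U$, where it equals $A$. All clauses disjoint from $U$ are satisfied, and every other clause meets exactly one component of $U$. Number the variables of each component by counting their predecessors in it. Try all of its at most $2^K\le n$ assignments, and select the first that satisfies every clause meeting it. One exists, namely the restriction of $A$.

Computing $U_T$ takes depth $O(T)$ and polynomial size. So does finding its components by repeated squaring. This proves the first statement.

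For the second, use $U_\infty$. A variable belongs to it exactly when it ends a sequence of at most $K$ variables, each of which supports fewer than four clauses disjoint from its predecessors. Such a sequence lies in $U_\infty$ by induction. Conversely, listing a component in order of entry gives such a sequence. Trying all these sequences, and all paths of length at most $K$, finds $U_\infty$ and its components in constant depth and size $n^{O(K)}$. ∎

This proves the statements about 1-hidden formulas in Theorems 1 and 2.

### 5.2 2-hidden formulas

To obtain sound votes we must first break the symmetry. As in [7], we use the correlation between pairs of literals. We need the following case of a theorem of Le, Levina and Vershynin [15, Theorem 2.1].

*Let $G$ be the adjacency matrix of a random graph with edge probability $a/n$, where $a\ge1$. With probability at least $1-1/n$, the following holds for every set of at most $10n/a$ vertices. If deleting the edges at these vertices leaves a graph $G'$ of maximum degree $a'$, then $\|G'-\mathbf EG\|=O(\sqrt a+\sqrt{a'})$.*

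**A signed graph.** Let $\rho=\min\{r,\sqrt n\}$. Take an initial segment of the clauses whose length is Poisson with mean $\rho n/4$. W.h.p. it contains no voting clause. If the first two literals of such a clause are on distinct variables $x,y$ and have signs $s,s'$, give the pair $\{x,y\}$ the label $-ss'$. This label equals $A_xA_y$ with probability $2/3$.

The pairs that receive a correct label and those that receive an incorrect one form independent random graphs $G_1$ and $G_2$, with edge probabilities
$$p_1=1-e^{-\rho/(3n)},\qquad p_2=1-e^{-\rho/(6n)}.$$
Call a variable *heavy* if it has more than $\rho$ neighbors in $G_1\cup G_2$, an event of probability at most $e^{-\rho/6}$. If $\rho>\log^2n$, then w.h.p. there are none. Otherwise, w.h.p. there are at most $n/\rho$, by Chebyshev's inequality. In that case we recognize them by hashing and counting, declaring a variable heavy if hashing its neighbors fails.

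Let $B_{xy}\in\{0,\pm1\}$ be the sum of the distinct labels of $\{x,y\}$, or 0 if $x$ or $y$ is heavy. Applying the quoted theorem to $G_1$ and $G_2$ gives, w.h.p.,
$$\|B-(p_1-p_2)AA^{\mathsf T}\|=O(\sqrt\rho),\qquad n(p_1-p_2)\sim\rho/6.$$
For large $r_0$, the top eigenvalue $\lambda$ of $B$ is therefore at least $\rho/7$, and all others are at most $\rho^{-1/4}\lambda$ in absolute value. By the Davis–Kahan theorem, a unit top eigenvector $\xi$ satisfies $\|\xi-A/\sqrt n\|^2=O(1/\rho)$. So at least $0.99n$ variables are *good*, meaning that $A_x\xi_x\ge1/(2\sqrt n)$.

Put $\ell=\lceil8\log n/\log\rho\rceil=O(L)$. For good $u$ and $v$,
$$A_uA_v(B^\ell)_{uv}\ge\lambda^\ell\left(\frac1{4n}-\frac1{n^2}\right)\ge\frac{(\rho/7)^\ell}{5n}.\tag{4}$$

**Sampling walks.** We do not compute $B^\ell$ exactly, since adding polynomially many terms can take too much depth. Its $(u,v)$ entry is a sum of $\pm1$ weights, one for each walk of length $\ell$ from $u$ to $v$ along nonzero entries of $B$. At most $\rho^\ell$ walks start at $u$, so all but $n/100$ endpoints receive at most $100\rho^\ell/n$ of them.

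If $u$ is good and $v$ is a good endpoint of this kind, then by (4) a uniform walk from $u$ to $v$ has bias at least $7^{-\ell}/500$ toward $A_uA_v$. Let $\tau^u_v$ be the majority of the weights of
$$M=\lceil49^\ell\log^2n\rceil$$
sampled walks. By Hoeffding's inequality, w.h.p. $\tau^u$ agrees with $A_u\cdot A$ on at least $0.98n$ variables for every good $u$.

To sample the walks, hash the neighbors of each non-heavy variable into $[\lceil\rho\rceil^2]$. A walk is then named uniquely by its start and $\ell$ hash values. There are only $n\lceil\rho\rceil^{2\ell}=n^{O(1)}$ names. Repeated doubling tabulates their validity, endpoints and weights in polynomial size and depth $O(\log\ell)$. Trying all sequences of variables and edge signs does the same in constant depth and size $n^{O(\ell)}$.

**Finishing.** For each $u$ in parallel, let a voting clause whose first two literals are on $x,y$ with signs $s,s'$ vote for the value $-ss'\tau^u_y$. Apply Proposition 8, and select the first result that satisfies the formula.

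To see that one does, take the first $u$ for which $\tau^u$ is within distance $0.02n$ of $A$ or $-A$, and rename that assignment $A$. This choice does not depend on the voting clauses, whose distribution is the same relative to either assignment. Each vote is now correct with probability at least $\frac23\cdot0.98>\frac47$, independently of $x$. So the rule is sound.

Using (C1) with $t=\log\log n$ for the majorities, the size is polynomial and the depth is
$$O\left(1+\log L+\frac{L}{\log\log n}+\log\Big(2+\frac{\log n}{r}\Big)\right).$$
The last term is $O(1)$ if $r\ge\log n$. Otherwise $L\ge\log n/\log\log n$, and it is $O(\log L)$. This completes the proof of Theorem 1.

For fixed $r$ and $d\ge d_0$, use the constant-depth versions of the other steps, which have size $n^{O(\log n)}$. Here $\log M=O(L)$, so (C1) with a suitable $t=O(L/d)$ computes the majorities in depth at most $d/2$ and size $\exp(n^{O(1/(d\log r))})$. This completes the proof of Theorem 2.

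## 6 Conclusions

Hiding a complementary pair makes random 3-SAT formulas harder for all small-depth AND/OR/NOT circuits. At large constant density it raises the depth of polynomial-size solvers from $O(\log\log n)$ to $\Theta(\log n/\log\log n)$. An unbounded gap persists at every density from $r_0$ up to $n^{o(1)}$, and disappears at polynomial density. For $r_0\le r\le n$, our depth bound for 2-hidden formulas cannot be improved by more than a constant factor.

Several questions remain open.

1. At the benchmark density $r=4.25$, Theorem 3 shows that small, shallow circuits cannot correlate with the hidden pair. Can they find some other solution?
2. Do the upper bounds for 2-hidden formulas hold for all $r\ge5.2$, as the lower bounds do?
3. Is depth $\Omega(\log\log n)$ necessary for 1-hidden formulas at large constant density?
4. Does Theorem 3(a) survive the addition of parity gates? Our reduction cannot show this, since on admissible inputs $T_D$ is a parity of its leaves, up to negation.
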